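# The smallest signal that replaces sparsity in factor-adjusted multiple testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du and Wu proposed to replace the sparsity assumption of factor-adjusted multiple testing by a lower bound on the non-zero effects. We determine how large that bound must be. Suppose that a proportion $\pi_0<1/2$ of $m$ hypotheses is null and that every alternative is at least $a$ standard errors from zero. If the factor loadings are spread around the origin, the smallest $a$ that allows the oracle statistics to be recovered is of order $\log(1/\pi_0)/\sqrt{\log m}$. For fixed $\pi_0$, a vanishing fraction of one standard error is therefore enough. If the loadings stay away from zero in some direction, $a$ must also diverge. When $\pi_0\to0$ we find the sharp threshold, which has three phases. The procedure allows estimated loadings, estimated variances and weakly dependent errors.

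## 1 Introduction

Control of the false discovery rate (FDR) of Benjamini and Hochberg (1995) is well understood for weakly dependent statistics (Storey et al., 2004). When the statistics share latent factors, Leek and Storey (2008) and Friguet et al. (2009) suggested estimating the factors and subtracting them. The underlying model is
$$y_{ij}=\alpha_j+\beta_j'x_i+\gamma_j'z_i+\varepsilon_{ij},\qquad i\le n,\ j\le m, \tag{1}$$
with unobserved $z_i$ and null hypotheses $\alpha_j=0$. The sample mean of the $z_i$ is confounded with the $\alpha_j$, so something must be assumed about the alternatives.

Fan et al. (2012) and Wang et al. (2017) assumed sparsity or negative controls. Sharp results exist for the location model, where all loadings are equal. Roquain and Verzelen (2022) found the sparsity needed to mimic the oracle. Kotekal and Gao (2024) showed that, under arbitrary mean shifts, the null location can be estimated consistently exactly when the excess of nulls over alternatives is of larger order than $\sqrt m$. Carpentier et al. (2021) allowed a minority of nulls when all effects have the same sign.

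Du and Wu (2020) took another route. They allow any null proportion and both signs, but bound the non-zero $|\alpha_j|$ below by a constant, which is of order $\sqrt n$ standard errors. Harada (2026) proved consistency for any fixed null proportion when the smallest signal merely diverges in units of standard errors, with known loadings and a localization assumption. For Gaussian mixtures, the benefit of an isolated atom in a known window is studied in arXiv:2612.13478.

In this paper we ask how much signal is needed in exchange for sparsity. We know of no earlier lower bound for this question, and of no guarantee based on a bounded minimum signal. Put $L=\log m$ and $\ell=\log\{1/(2\pi_0)\}$. For loadings spread around the origin, the critical signal size in standard errors is
$$a^*=\begin{cases}\ell/\sqrt{2L}, & \ell=o(\sqrt L),\\ \ell/\sqrt L, & \liminf \ell/\sqrt L>0,\ \ \ell=o(L),\\ U^{-1}(\beta)\sqrt L, & \ell/L\to\beta\in(0,1).\end{cases} \tag{2}$$
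The function $U$ is defined in Section 3.2, and $U^{-1}(\beta)=\sqrt{4\beta-2}$ for $\beta\ge0.789$. The threshold is sharp when $\pi_0\to0$, and sharp in order when $\pi_0$ is fixed. In the latter case the constant lower bound on $|\alpha_j|$ can be reduced to order $(n\log m)^{-1/2}$, and no further. If all tests load positively on one factor, with loadings bounded away from zero, the divergence assumed by Harada is necessary.

Several tools are borrowed. Unbiased deconvolution for null estimation goes back to Jin and Cai (2007), and estimation by pairwise tests follows Birgé (2006). The function $\cos(T\sqrt{z^2-a^2})$ is that of van der Maas (1954). Our lower bound uses the duality between two-point bounds and linear statistics (Juditsky and Nemirovski, 2009). Polyanskiy and Wu (2019) developed this duality and combined it with complex analysis.

Section 2 describes the model and the procedure. Section 3 states the results, Section 4 evaluates the threshold, and Section 5 concludes.

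**Remark.** We write $\mathbb 1_n$ for a vector of ones and $Q(X)=I-X(X'X)^{-1}X'$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $*$ is convolution. For $z=x+iy\in\mathbb C$, let $\delta_r(z)$ be the distance from $z$ to $\mathbb S_r=\{x\in\mathbb R:|x|\ge r\}$. Constants $c\le1\le C$ do not depend on $m$ and may change from line to line. Asymptotic inequalities are claimed for large $m$.

## 2 Model Description

### 2.1 Model Setup

In matrix form, (1) is $Y=\mathbb 1_n\alpha'+XB+Z\Gamma+E$. The design $X$ and the loadings $\Gamma=(\gamma_1,\dots,\gamma_m)$ are deterministic. The number of explanatory variables and the number $q\ge1$ of factors are fixed. With $c_n^2=\mathbb 1_n'Q(X)\mathbb 1_n$,
$$\vartheta:=Y'Q(X)\mathbb 1_n/c_n=c_n\alpha+\Gamma'\zeta+\eta,$$
where $\zeta=Z'Q(X)\mathbb 1_n/c_n$ and $\eta=E'Q(X)\mathbb 1_n/c_n$. Put $\sigma_j^2=\operatorname{var}(\varepsilon_{ij})$, $\mu_j=c_n\alpha_j/\sigma_j$ and $g_j=\gamma_j/\sigma_j$. The oracle and adjusted statistics are
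$$t_{ora,j}=\frac{\vartheta_j-\gamma_j'\zeta}{\sigma_j}=\mu_j+\frac{\eta_j}{\sigma_j},\qquad t_{adj,j}=\frac{\vartheta_j-\hat\gamma_j'\hat\zeta}{\hat\sigma_j}.$$
The goal is
$$\max_{j\le m}|\hat\gamma_j'\hat\zeta-\gamma_j'\zeta|\to_p0. \tag{3}$$

Let $\mathcal A(\pi_0,a)$ be the class of laws of $(\mathcal N,\alpha,B)$, independent of $(Z,E)$, such that:

- the set $\mathcal N$ contains each index independently with probability $\pi_0$, and $\alpha_j=0$ on $\mathcal N$;
- $|\mu_j|\ge a$ whenever $\alpha_j\ne0$.

The alternatives are otherwise arbitrary. They may be unbounded, dependent, and chosen with knowledge of $\Gamma$ and $\mathcal N$. The class grows when $a$ or $\pi_0$ decreases.

### 2.2 Methodology

The AdaFAT of Du and Wu regresses $\vartheta$ on the loadings among the tests that survive a screening. This cannot reach (2). Since $\frac12\{\phi(x-a)+\phi(x+a)\}\ge e^{-a^2/2}\phi(x)$, alternatives at $\pm a$ outnumber the nulls, in expectation, in every acceptance region unless
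$$a^2\ge2\log\{(1-\pi_0)/\pi_0\}. \tag{4}$$

Screening also truncates the nulls. Take known loadings $\pm1$, unit error variances and a fixed critical value $\psi$. The fitted slope is then at most $\sqrt2\psi$ in absolute value at every iteration, whereas $\zeta$ is normal. For this reason we do not rely on Theorem 1 of Du and Wu.

We instead compare candidates $b$ and $\tilde b$ for the factor, using only tests whose two fitted values differ by less than $a$. If one candidate is correct, the means of the nulls form an atom at its fitted value, and no mean lies at the other fitted value. A signed kernel can tell which of the two points carries the atom.

The procedure uses a radius $\Delta$, an interval $J\subset(0,\infty)$ and kernels $K_d$, $|d|\in J$, such that
$$K_{-d}(x-d)=-K_d(x). \tag{5}$$
These are specified in Section 3.2. Let $\widetilde X=(\mathbb 1_n,X)$, $\varrho=\sqrt{L/n}+m^{-1/2}$ and $\kappa=\sqrt{\varrho/L}$.

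**Algorithm 1.**

- **(S1)** Compute $\hat q$, $\hat\gamma_j$ and $\hat\sigma_j$ from the principal components of $Q(\widetilde X)Y$, as in Algorithm 1 of Du and Wu. Put
$$\bar\sigma_j=(1-\kappa)\hat\sigma_j,\qquad \hat g_j=\hat\gamma_j/\bar\sigma_j,\qquad t_j(b)=\vartheta_j/\bar\sigma_j-\hat g_j'b.$$
- **(S2)** For $b,\tilde b$ in the grid $\mathcal G=\{b\in L^{-1}\mathbb Z^{\hat q}:\|b\|\le\Delta\}$, put $d_j=\hat g_j'(\tilde b-b)$ and
$$D(b,\tilde b)=\sum_{j:\,|d_j|\in J}K_{d_j}\{t_j(b)\}.$$
- **(S3)** Let $\hat\zeta$ minimize $\operatorname{rad}(b)=\max\{\|\tilde b-b\|:\tilde b\in\mathcal G,\ D(b,\tilde b)\le0\}$ over $\mathcal G$.

**Remark.** By (5), $D(\tilde b,b)=-D(b,\tilde b)$. The tests in (S2) are selected by their loadings, so the nulls are not truncated.

### 2.3 Multiple Testing Framework

Let $\mathcal I_0$ and $\mathcal I_1$ be the nulls and the alternatives, of sizes $m_0$ and $m_1$. For either family of statistics, put $\mathcal R_\cdot(t)=\{j:2\Phi(-|t_{\cdot,j}|)\le t\}$. Let $R_\cdot(t)$ be the size of this set and $V_\cdot(t)$ the number of nulls in it. Define
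$$\mathrm{FDP}_\cdot(t)=\frac{V_\cdot(t)}{\max\{R_\cdot(t),1\}},\qquad \mathrm{POW}_\cdot(t)=\frac{R_\cdot(t)-V_\cdot(t)}{\max\{m_1,1\}}.$$
Fix $\tau,t_0\in(0,1)$ and $\nu\in[0,1)$. Following Storey et al. (2004), put $\hat m_0=\{m-R_{adj}(\nu)\}/(1-\nu)$. Let $t^*$ be the largest $t\in[t_0,1]$ with $\hat m_0t\le\tau R_{adj}(t)$. If there is none, nothing is rejected.

## 3 Analytical Results

### 3.1 Model Assumptions

Let $0<b_{min}\le b_{max}<\infty$ be constants.

- **(C1)** The eigenvalues of $\widetilde X'\widetilde X/n$ lie in $[b_{min},b_{max}]$.
- **(C2)** The vectors $(z_i',\varepsilon_i')$ are i.i.d. $N(0,\operatorname{diag}\{I_q,\Sigma_\varepsilon\})$.
- **(C3)** $\|\gamma_j\|\le b_{max}$, and $\Gamma Q(\mathbb 1_m)\Gamma'/m$ has a positive definite limit.
- **(C4)** The absolute row sums of $\Sigma_\varepsilon$ are at most $b_{max}$, and $\sigma_j^2\ge b_{min}$.
- **(C5)** $(\log m)^3=o(n)$.

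Conditions (C1)–(C4) are those of Du and Wu that do not concern $\alpha$. Under (C2), $\zeta\sim N(0,I_q)$, $\eta\sim N(0,\Sigma_\varepsilon)$ and $Q(\widetilde X)(Z,E)$ are independent.

The estimators $\hat q,\hat\gamma_j,\hat\sigma_j$ do not involve $\alpha$ or $B$. We use their standard rates (Du and Wu, 2020, Proposition 2 and its proof; see also Bai and Ng, 2002, and Fan et al., 2013). Namely, $P(\hat q=q)\to1$, and there is a matrix $H$, determined by $Q(\widetilde X)(Z,E)$, such that
$$\|H\|+\|H^{-1}\|=O_p(1),\qquad \max_j\|\hat\gamma_j-H^{-1}\gamma_j\|+\max_j|\hat\sigma_j^2-\sigma_j^2|=O_p(\varrho). \tag{6}$$

We distinguish two geometries of the loadings.

- **(G1) Spread loadings.** There is $k_0$ such that, for every unit vector $v$ and every interval $I\subset[0,b_{min}]$ of length $1/L$, at least $mL^{-k_0}$ indices have $|g_j'v|\in I$.
- **(G2) Separated loadings.** For some unit vector $v$, no index has $0<|g_j'v|<b_{min}$.

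By the Vapnik–Chervonenkis inequality, (G1) holds almost surely for large $m$ if the $g_j$ are drawn independently from a density bounded below near the origin. Condition (G2) covers equicorrelation and a latent market factor.

Throughout, $\pi_0$ may depend on $m$, $\limsup\pi_0<1/2$, and one of the three cases of (2) holds.

### 3.2 Main Results

All proofs are in the appendices. For $r>0$, let $\mathcal U_r$ be the set of subharmonic functions $u$ on $\mathbb C$ such that
$$u\le0\ \text{ on }\mathbb S_r,\qquad u\le\tfrac12(1+\delta_r^2)\ \text{ on }\mathbb C,$$
and put $U(r)=\sup\{u(0):u\in\mathcal U_r\}$.

**Proposition 1.** *The function $U$ is continuous and strictly increasing, and:*

*(a) $r\sqrt{1-r^2}\le U(r)\le r$ for $r\le1$;*

*(b) $U(r)\le\frac12+\frac{r^2}4$, with equality for $r\ge4/\sqrt{4+\pi^2}$;*

*(c) $U(r)>r^2/2$ for $r<\sqrt2$.*

Thus $U^{-1}$ maps $(0,1)$ onto $(0,\sqrt2)$. It satisfies $U^{-1}(\beta)\sim\beta$ as $\beta\to0$, and it equals $\sqrt{4\beta-2}$ for $\beta\ge\frac12+\frac4{4+\pi^2}$.

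The next result supplies the kernels. Put $A=a\sqrt L$, $F_d=K_d*\phi$ and $W_d=K_d^2*\phi$.

**Proposition 2.** *For each $\epsilon\in(0,1)$ there is $C_\epsilon\ge2$ with the following property. Suppose that one of these conditions holds:*

*(i) $a\to0$ and $\sqrt2A\ge(1+\epsilon)\ell+C_\epsilon$;*

*(ii) $\liminf a>0$, $a=o(\sqrt L)$ and $A\ge(1+\epsilon)\ell$;*

*(iii) $\ell/L\to\beta$ and $a=r\sqrt L$ for a fixed $r\in(U^{-1}(\beta),\sqrt2)$.*

*Then there are constants $\theta,c,C>0$, a number $M\le e^{CA}$ with $\pi_0M\ge8(C+1)/c$, and kernels satisfying (5), such that for $|d|\in J$:*

- **(K1)** $F_d(x)\ge cM$ *for* $|x|\le c/\sqrt L$;
- **(K2)** $F_d(x)\ge-C$ *and* $W_d(x)\le m^{1-c}$ *for* $|x|\ge(1-c)a$;
- **(K3)** $F_d(x)\ge-CMe^{C\sqrt L|x|}$ *and* $W_d(x)\le m^{1-c}M$ *for all* $x$.

*In case (i), $J=[(1-4\theta)a,(1-3\theta)a]$. In cases (ii) and (iii), $J=[L^{-1/4},\bar d\,]$ with $\bar d=\min\{\theta a,(\log L)^{1/3}\}$, and $\pi_0M\to\infty$.*

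**Theorem 1.** *Assume (C1)–(C5) and fix $\epsilon\in(0,1)$. Suppose that either*

*(a) (G1) holds and $a\ge(1+\epsilon)a^*+C_\epsilon/\sqrt L$; or*

*(b) $a\to\infty$ and $a\ge(1+\epsilon)a^*$.*

*Then Algorithm 1 satisfies (3) along every sequence of laws in $\mathcal A(\pi_0,a)$.*

To run the algorithm, lower $a$ if necessary until Proposition 2 applies, keeping $a\to\infty$ in (b). Take $\Delta=\log L$ in (a) and $\Delta=\bar d^{\,1/2}$ in (b).

**Theorem 2.** *Assume (C1)–(C4), with $\Gamma$ known and $\Sigma_\varepsilon$ known and diagonal. Suppose that either*

*(a) $a\le(1-\epsilon)a^*$ for a fixed $\epsilon\in(0,1)$; or*

*(b) (G2) holds and $a$ is bounded.*

*Then there is $c>0$ such that every estimator $\hat v$ of $\Gamma'\zeta$ satisfies*
$$\liminf_m\ \sup_{\mathcal A(\pi_0,a)}P\big(\|\hat v-\Gamma'\zeta\|^2\ge cm\big)\ge c.$$
*If $\pi_0$ and $t\in(0,1)$ are fixed, there is also $c>0$ such that every rejection set $\widehat{\mathcal R}$ satisfies*
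$$\liminf_m\ \sup_{\mathcal A(\pi_0,a)}P\big(|\widehat{\mathcal R}\,\triangle\,\mathcal R_{ora}(t)|\ge cm\big)\ge c.$$

When $\pi_0\to0$, the term $C_\epsilon/\sqrt L$ is $o(a^*)$. The threshold is then exactly $a^*$ for spread loadings. For separated loadings one needs, in addition, exactly that $a\to\infty$.

The factor $\sqrt2$ in (2) has a simple source. For small $\pi_0$, two candidates whose fitted values differ by $d<a$ can be told apart when $\sqrt{L(a^2+ad)}$ exceeds $\ell$. If $a\to0$, it is enough to resolve differences $d\approx a$. Otherwise consistency requires $d\ll a$.

**Corollary 1.** *Under the conditions of Theorem 1, for every fixed $t\in(0,1)$:*

*(a) $|\mathcal R_{adj}(t)\triangle\mathcal R_{ora}(t)|/m$, $|\mathrm{FDP}_{adj}(t)-\mathrm{FDP}_{ora}(t)|$ and $|\mathrm{POW}_{adj}(t)-\mathrm{POW}_{ora}(t)|$ tend to zero in $L_1$;*

*(b) $\limsup\mathbb E\,\mathrm{FDP}_{adj}(t^*)\le\tau$.*

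So for spread loadings and fixed $\pi_0<1/2$, the oracle's rejections can be reproduced when $a\ge C/\sqrt{\log m}$. No procedure of any form reproduces them over the class when $a\le c/\sqrt{\log m}$.

**Remark.** The kernel in case (i) does not depend on $\pi_0$. Hence a single choice with $a\to0$ and $a\sqrt L\to\infty$ serves every fixed $\pi_0>0$. Also, Theorem 1(b) holds for deterministic $\alpha$ if $m_0\ge\pi_0m$ and the smallest eigenvalue of $m_0^{-1}\sum_{j\in\mathcal I_0}\gamma_j\gamma_j'$ is bounded below. This is shown in Appendix C.

## 4 Numerical Results

The table evaluates Proposition 1 for $\pi_0=m^{-\beta}$ and compares the threshold with the screening bound (4). Entries are in units of $\sqrt{\log m}$. They come from the formulas; no simulation is reported.

| $\beta$ | 0.1 | 0.3 | 0.5 | 0.8 | 0.9 |
|---|---|---|---|---|---|
| Threshold $U^{-1}(\beta)$ | 0.100–0.101 | 0.300–0.317 | 0.500–0.708 | 1.095 | 1.265 |
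| Screening bound $\sqrt{2\beta}$ | 0.447 | 0.775 | 1.000 | 1.265 | 1.342 |

By Proposition 1(c), the threshold is strictly smaller for every $\beta\in(0,1)$. The ratio tends to zero with $\beta$.

## 5 Conclusion

A minimum signal size can replace sparsity at the rate given by (2). Whether a bounded signal is enough depends on whether the loadings approach zero.

Two quantities are left undetermined: the exact constant for fixed $\pi_0$, and a closed form for $U$ below $4/\sqrt{4+\pi^2}$. Algorithm 1 is designed to attain the asymptotic threshold, and we make no claim about its accuracy for moderate $m$.

## Appendix A. Proof of Proposition 1

Let $h_r(z)=|\operatorname{Im}\sqrt{z^2-r^2}|$. This function is continuous and subharmonic, vanishes exactly on $\mathbb S_r$, and is harmonic elsewhere. We have
$$2h_r^2=|z^2-r^2|+r^2-x^2+y^2,\qquad |z^2-r^2|^2=(|z|^2-r^2)^2+4r^2y^2.$$
These give $y^2+(r^2-x^2)_+\le h_r^2\le\max\{y^2,r^2-x^2\}+r|y|$ and $h_r^2\le y^2+r^2$. Hence
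$$\delta_r^2\le h_r^2\le\min\{y^2+r^2,\ \delta_r^2+3r\delta_r\}. \tag{A.1}$$

Let $u\in\mathcal U_r$. On the open set $\{0<h_r<1\}$, which lies in a strip, $u-h_r$ is subharmonic and bounded above. By (A.1) it is at most zero on the boundary. The Phragmén–Lindelöf principle gives
$$u\le h_r\quad\text{on }\{h_r\le1\}. \tag{A.2}$$

**Part (a).** The upper bound is (A.2) at $z=0$. For the lower bound, $\sqrt{1-r^2}\,h_r\le\frac12(1-r^2+h_r^2)\le\frac12(1+y^2)$, so $\sqrt{1-r^2}\,h_r\in\mathcal U_r$.

**Part (b).** The harmonic function $u_0=\frac12+\frac{r^2}4+\frac{y^2-x^2}2$ equals $\frac12(1+\delta_r^2)$ on the lines $x=\pm r/2$. Between these lines $u-u_0$ is bounded above. Phragmén–Lindelöf gives $u(0)\le u_0(0)$.

For equality, put $s=r/2$ and $\omega=\pi s/2$. For $\operatorname{Re}w>0$ define
$$\Psi(w)=\frac2\pi\int_0^\omega\frac{t^2\,dt}{t^2+w^2}=\frac2\pi\{\omega-w\arctan(\omega/w)\}.$$
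On the boundary of the fourth quadrant, $\Psi$ behaves as follows.

- It maps $[0,\infty]$ monotonically onto $[0,s]$.
- It maps $-iy$, for $0\le y<\omega$, to $s-\frac2\pi y\operatorname{artanh}(y/\omega)+iy$.
- It maps $\{-iy:y>\omega\}$ monotonically onto $(-\infty,0)$.

Inside the quadrant, $\operatorname{Im}\Psi>0$. By the argument principle and reflection, $\Psi$ maps the right half-plane conformally onto $\Omega\setminus(-\infty,0]$, where
$$\Omega=\{|y|<\omega,\ x<s-\tfrac2\pi y\operatorname{artanh}(y/\omega)\}.$$
Let $f$ be the inverse map, which is $O(|z|^{-1/2})$ near $0$. Put $P(z)=\operatorname{Re}\int_0^zf$ in $\Omega$, and $P=\frac12(\omega^2+y^2)$ outside $\Omega$.

In $\Omega$ we have $\nabla P=(\operatorname{Re}f,-\operatorname{Im}f)$, which equals $(0,y)$ on $\partial\Omega$. Also $\int_0^sf=\int_0^\infty\Psi=\omega^2/2$. Thus $P$ is $C^1$ across $\partial\Omega$. It vanishes on $(-\infty,0]$, where $f$ is imaginary. It is non-negative, because it is so on the real axis and $\partial_yP$ has the sign of $y$. Hence $P$ is subharmonic. Since $\partial_xP\ge0$ in $\Omega$, we also have $P\le\frac12(\omega^2+y^2)$ everywhere.

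With $\tilde x=r-|x|$ and $k=\frac12(\omega^2+s^2-1)$, put
$$u(z)=P(\tilde x+iy)+s\tilde x-\tfrac12(\tilde x-s)_+^2-k.$$
This function equals $u_0$ for $|x|\le s$, is subharmonic for $|x|>s$, and is $C^1$ across $|x|=s$. From $s\tilde x\le\frac12(s^2+\tilde x_+^2)$ we get $u\le\frac12(1+\delta_r^2)$. On $\mathbb S_r$ we have $u\le-k$, and $k\ge0$ exactly when $r\ge4/\sqrt{4+\pi^2}$. For such $r$, $u\in\mathcal U_r$, which proves (b).

**Continuity, monotonicity and part (c).** The sets $\mathcal U_r$ increase with $r$. For $\lambda\le1$ and $u\in\mathcal U_r$, we have $\lambda^2u(\cdot/\lambda)\in\mathcal U_{\lambda r}$. So $U$ is non-decreasing and $U(r)/r^2$ is non-increasing. This gives continuity and, with (b), part (c).

For strict monotonicity, fix $\lambda>1$. Let $w$ be the multiple of $\lambda^2r^2-\operatorname{Re}z^2$ with $w(0)=U(r)+1$. Then $w\le0$ on $\mathbb S_{\lambda r}$ and $w\le\frac12+C\delta_{\lambda r}^2$. For $u\in\mathcal U_r$ we have $u(\cdot/\lambda)\le\frac12+\delta_{\lambda r}^2/(2\lambda^2)$. So $(1-t)u(\cdot/\lambda)+tw\in\mathcal U_{\lambda r}$ for some $t>0$ not depending on $u$. Hence $U(\lambda r)\ge U(r)+t$. ∎

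## Appendix B. Proof of Proposition 2

**Deconvolution.** Let $F$ be entire, real on $\mathbb R$, and $O(e^{\lambda|z|^2/2})$ for some $\lambda<1$. Put $K(x)=\mathbb EF(x+i\xi)$ with $\xi\sim N(0,1)$. Then $K$ is real, and
$$K*\phi=F,\qquad (K^2*\phi)(x)\le\frac1\pi\int_{\mathbb C}|F(x+w)|^2e^{-|w|^2}\,d^2w. \tag{B.1}$$
The identity is the mean value property for the rotation invariant Gaussian law on $\mathbb C$.

For the inequality, Cauchy's estimates allow termwise integration of the Taylor series. This gives $K(x+t)=\sum_kF^{(k)}(x)\mathrm{He}_k(t)/k!$, where $\mathrm{He}_k$ are the Hermite polynomials. By Fatou's lemma, $(K^2*\phi)(x)\le\sum_kF^{(k)}(x)^2/k!$, and this sum is the right side of (B.1).

**Case (i).** Choose $\theta<1/10$ with $(1-2\theta)\sqrt{2-9\theta}\ge\sqrt2/(1+\epsilon)$. Put $T=(1-2\theta)\sqrt L$, $\omega=\pi/(2a)$ and $a_2=(\frac32-3\theta)a$. Define
$$F(z)=\sin(\omega z)\{\cos(\omega z)-\cos(\pi/4)\}\cos\Big(T\sqrt{z^2-a_2^2}\Big),\qquad M=e^{Ta\sqrt{2-9\theta}}.$$
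Let $K$ be the associated kernel, which is odd, and put $K_d(x)=\operatorname{sgn}(d)K(d/2-x)$. Then (5) holds and $F_{-d}(x)=F_d(-x)$. So we may take $d>0$, in which case $F_d(x)=F(d/2-x)$.

Take $C_\epsilon$ so large that $A\ge\pi/\theta$. By (A.1), $|F(z)|\le2\exp\{(1-\theta)\sqrt L|y|+3A/2\}$. Since $A=o(L)$,
$$K^2\le16\exp\{(1-\theta)^2L+3A\}\le m^{1-\theta}.$$
This proves both bounds on $W_d$.

If $|x|\le\theta a/2$, then $d/2-x\in[a/4,(\frac12-\theta)a]$. There the first two factors of $F$ are bounded below by a positive constant, and the third is at least $M/2$. This gives (K1). If $|x|>\theta a/2$, then $|F_d(x)|\le2e^{3A/2}\le2e^{3\sqrt L|x|/\theta}$. This gives (K3).

If $|x|\ge(1-\theta)a$, then $d/2-x\ge a_2$ or $d/2-x\le-a/2$. We have $|F|\le2$ on $\mathbb S_{a_2}$, and $F\ge0$ on $[-a_2,-a/2]$. This gives (K2).

The constants $c,C$ depend only on $\theta$. Finally, $\log(2\pi_0M)=\log M-\ell\ge C_\epsilon/(1+\epsilon)$. So a large $C_\epsilon$ gives $\pi_0M\ge8(C+1)/c$.

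**An auxiliary function for cases (ii) and (iii).** We find constants $\theta\in(0,1/2)$ and $\lambda\in(0,1)$ and an entire function $f$, real on $\mathbb R$, with the following properties. Writing $a_1=(1-2\theta)a$ and $M=f(0)$,
$$e^{a_1^2/2}\le M\le e^{CA},\qquad \pi_0M\to\infty, \tag{B.2}$$
$$|f(x)|\le C(1+|x|)^3\ \text{ on }\mathbb S_{a_1},\qquad |f(z)|\le C(1+|z|)^3e^{\lambda\{L+\delta_{a_1}(z)^2\}/2}, \tag{B.3}$$
$$|f(x)|\le CMe^{Cx^2}\ \text{ on }\mathbb R,\qquad |f'(x)|\le CM\sqrt L\ \text{ on }[-1,1]. \tag{B.4}$$

In case (ii), choose $\theta$ with $(1-2\theta)^2>1/(1+\epsilon)$. Take $f(z)=\cos(T\sqrt{z^2-a_1^2})$ with $T=(1-2\theta)\sqrt L$. Then $M=\cosh\{(1-2\theta)^2A\}$, and (B.2) follows from $A\to\infty$ and $a=o(\sqrt L)$. We have $|f|\le1$ on $\mathbb S_{a_1}$ and $|f(z)|\le e^{T|y|+A}$, which give (B.3) with $\lambda=1-\theta$. The bound $|f|\le M$ on $\mathbb R$ and Bernstein's inequality give (B.4).

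In case (iii), choose $\theta$ with $r_1=(1-2\theta)r>U^{-1}(\beta)$. By Proposition 1, some $u\in\mathcal U_{r_1}$ has $u(0)>\beta_1:=\max\{\beta,r_1^2/2\}$. Averaging $u(z)$ and $u(-z)$, we may take $u$ even.

Let $u_\rho\ge u$ be a radial mollification of $u$ of small radius $\rho$. By (A.1) and (A.2), $u_\rho\le C_1\sqrt\rho$ within distance $\rho$ of $\mathbb S_{r_1}$, where $C_1$ does not depend on $\rho$. Everywhere, $u_\rho\le(1+2\rho)(1+\delta_{r_1}^2)/2$. For a small fixed $\rho$, the function $v=(1-\sqrt\rho)u_\rho-C_1\sqrt\rho$ is therefore smooth, even and subharmonic, and it satisfies
$$v(0)>\beta_1,\qquad v\le0\ \text{ on }\{\delta_{r_1}\le\rho\},\qquad v\le\lambda_1(1+\delta_{r_1}^2)/2$$
for some $\lambda_1<1$.

Put $\varphi(z)=Lv(z/\sqrt L)$ and $M=e^{\varphi(0)}$. Then (B.2) holds. Since $\nabla v(0)=0$, we have $\varphi(z)\le\varphi(0)+C|z|^2$ everywhere and $|\varphi-\varphi(0)|\le C$ on the unit disc.

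We use Theorem 4.4.2 of Hörmander (1990). For subharmonic $\varphi$, it gives a solution of $\bar\partial w=g$ with
$$\int|w|^2e^{-2\varphi}(1+|z|^2)^{-2}\le\int|g|^2e^{-2\varphi}$$
whenever the right side is finite. Let $\chi$ be a fixed smooth function, equal to one near $0$ and supported in the unit disc. Take $g=M\bar\partial\chi/z$ and $f=M\chi-zw$. Then $f$ is entire, $f(0)=M$, and $\int|f|^2e^{-2\varphi}(1+|z|^2)^{-3}\le C$. The sub-mean inequality on unit discs gives
$$|f(z)|\le C(1+|z|)^3\exp\Big\{\max_{|\tilde z-z|\le1}\varphi(\tilde z)\Big\}.$$
This implies (B.3) for any $\lambda\in(\lambda_1,1)$. It also implies $|f(z)|\le CMe^{C|z|^2}$, so (B.4) follows from Cauchy's estimate. Replacing $f$ by $\{f(z)+\overline{f(\bar z)}\}/2$ makes it real on $\mathbb R$ and preserves these bounds.

**The kernels in cases (ii) and (iii).** Put $\omega=(1-\lambda)\sqrt L/6$ and
$$F(z)=f(z)\{\sin(\omega z)/(\omega z)\}^3.$$
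Let $K$ be the associated kernel, and put $K_d(x)=K(x)-K(x-d)$. This satisfies (5).

We have $|\sin(\omega z)/(\omega z)|\le e^{\omega|y|}\min\{1,|\omega z|^{-1}\}$. So (B.3) gives $|F|\le C$ on $\mathbb S_{a_1}$ and $|F|\le Ce^{\lambda_2(L+\delta_{a_1}^2)/2}$, where $\lambda_2=(1+\lambda)/2$. By (B.1), $K^2*\phi\le Cm^{\lambda_2}$ on $\mathbb S_{a_1}$. If $|x|\ge(1-\theta)a$, both $x$ and $x-d$ lie in $\mathbb S_{a_1}$. This proves (K2).

For $|x|\le a_1$ and all $t$,
$$\phi(t-x)\le e^{a_1^2/2}\{\phi(t-a_1)+\phi(t+a_1)\}.$$
With (B.2), this gives $K^2*\phi\le CMm^{\lambda_2}$ everywhere, and hence the bound on $W_d$ in (K3).

By (B.4), $F(x)\ge M/2$ for $|x|\le c/\sqrt L$. For $L^{-1/4}/2\le|x|\le\bar d+1$,
$$|F(x)|\le CMe^{C(\bar d+1)^2}L^{-3/4}=o(M).$$
These two facts give (K1). The second, with (B.4), also gives $|F_d|\le CM$ on $[-1,1]$. For $1\le|x|\le a$, (B.4) gives $|F_d(x)|\le CMe^{C(x^2+\bar d^2)}\le CMe^{C\sqrt L|x|}$. For $|x|\ge a$ we use (K2). This completes (K3). ∎

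## Appendix C. Proofs of Theorem 1 and Corollary 1

Gebelein's (1941) inequality says that the absolute correlation between functions of two jointly normal variables is at most the absolute correlation of the variables. With (C4), it gives
$$\operatorname{var}\Big\{\sum_jf_j(\eta_j)\Big\}\le\frac{b_{max}}{b_{min}}\sum_j\mathbb Ef_j(\eta_j)^2. \tag{C.1}$$

**Step 1: the preliminary estimators.** By (C5), $\varrho\ll\kappa\ll1/L$. Put $s_j=\sigma_j/\bar\sigma_j$. For a constant $k$, let $\mathcal E$ be the event that $\hat q=q$, that $\|H\|,\|H^{-1}\|,\|\zeta\|\le k$, and that for all $j$,
$$1\le s_j\le1+3\kappa,\qquad\|\hat g_j-H^{-1}g_j\|\le1/L.$$
By (6), $\liminf_mP(\mathcal E)\to1$ as $k\to\infty$. Fix $k$ and work on $\mathcal E$.

Let $b^*$ be a grid point nearest to $H'\zeta$. Since $\Delta\to\infty$, we have $\|b^*-H'\zeta\|=O(1/L)$. Therefore
$$t_j(b^*)=s_j\mu_j+e_j+s_j\eta_j/\sigma_j,\qquad\max_j|e_j|=O(1/L).$$
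Let $\mathcal F$ be generated by $\mathcal N$, $\alpha$, $\zeta$ and $Q(\widetilde X)(Z,E)$. The objects $\mathcal E,b^*,s_j,e_j$ are $\mathcal F$-measurable, and $\eta$ is independent of $\mathcal F$.

**Step 2: the tests used in a comparison.** Fix $\rho>0$. For $\tilde b\in\mathcal G$ with $\|\tilde b-b^*\|\ge\rho$, let $N$ be the number of terms in $D(b^*,\tilde b)$, and let $N_0$ be the number of nulls among them. With $w=(H^{-1})'(\tilde b-b^*)$,
$$|d_j-g_j'w|\le2\Delta/L,\qquad\rho/k\le\|w\|\le2k\Delta.$$

In case (a), $J$ contains an interval whose endpoints tend to zero and whose length is at least a constant times $L^{-1/2}$. Let $J_1$ be its middle third. Then $|g_j'w|\in J_1$ implies $|d_j|\in J$. The interval $J_1/\|w\|$ lies in $[0,b_{min}]$ and has length at least $1/L$. So (G1) gives $N\ge mL^{-k_0}$.

In case (b), every $|d_j|$ is $O(\Delta)$, and hence at most $\bar d=\Delta^2$. By (C3) and (C4), the $g_j$ are bounded and the smallest eigenvalue of $m^{-1}\sum_jg_jg_j'$ is bounded below. So there is $c_1>0$ such that
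$$\#\{j:|g_j'v|\ge c_1\}\ge c_1m\quad\text{for every unit vector }v. \tag{C.2}$$
Thus $N\ge c_1m$.

The selected indices are independent of $\mathcal N$, the product $\pi_0N$ exceeds a positive power of $m$, and $|\mathcal G|=L^{O(1)}$. Chernoff's bound gives $N_0\ge\pi_0N/2$ for all these $\tilde b$, outside an event of vanishing probability. From now on $c,C$ are the constants of Proposition 2. We obtain
$$MN_0\ge4(C+1)N/c. \tag{C.3}$$
For the deterministic version in the last remark of Section 3, apply the argument for (C.2) within $\mathcal I_0$. Then $N_0$ is at least a constant times $\pi_0N$, and (C.3) follows from $\pi_0M\to\infty$.

**Step 3: the moments of one term.** Given $\mathcal F$, the $j$th term of $D(b^*,\tilde b)$ has mean $\mathbb EF_{d_j}(s_j\mu_j+\xi_j)$ and second moment $\mathbb EW_{d_j}(s_j\mu_j+\xi_j)$, where $\xi_j\sim N(e_j,s_j^2-1)$. The mean and variance of $\sqrt L\xi_j$ tend to zero uniformly in $j$.

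For a null, (K1) and (K3) therefore give a mean of at least $cM/2$ and a second moment of at most $m^{1-c}M$.

For an alternative, $|s_j\mu_j|\ge a$, so (K2) applies unless $|\xi_j|>ca$. For each fixed $t>0$, this exception eventually has probability at most $2e^{-tcA}$. By (K2) and (K3), $F_d\ge-Ce^{2CA}$ and $W_d\le m^{1-c}e^{CA}$ everywhere. Since $A\ge1$, a large $t$ gives a mean of at least $-(C+1)$ and a second moment of at most $2m^{1-c}$.

**Step 4: conclusion.** By Step 3, (C.1) and (C.3),
$$\mathbb E\{D(b^*,\tilde b)\mid\mathcal F\}\ge\frac c4MN_0,\qquad\operatorname{var}\{D(b^*,\tilde b)\mid\mathcal F\}=O(m^{1-c}MN_0).$$
Since $MN_0\ge N$, Chebyshev's inequality gives
$$P\{D(b^*,\tilde b)\le0\mid\mathcal F\}=O(m^{1-c}/N)=O(m^{-c/2}).$$
A union bound over $\mathcal G$ shows that $\operatorname{rad}(b^*)<\rho$ on $\mathcal E$, outside an event of vanishing probability.

By antisymmetry, one of $D(b^*,\hat\zeta)$ and $D(\hat\zeta,b^*)$ is non-positive. Hence
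$$\|\hat\zeta-b^*\|\le\max\{\operatorname{rad}(b^*),\operatorname{rad}(\hat\zeta)\}=\operatorname{rad}(b^*)<\rho.$$
As $\rho$ and $k$ are arbitrary, $\hat\zeta-H'\zeta\to_p0$. With (6), this proves (3). ∎

**Proof of Corollary 1.** By (3) and (6), $t_{adj,j}=\{1+o_p(1)\}t_{ora,j}+o_p(1)$ uniformly in $j$. Put $\psi=\Phi^{-1}(1-t/2)$ and fix $\rho>0$. With probability tending to one, the two decisions can differ only where $\big||t_{ora,j}|-\psi\big|\le\rho$. Given $\alpha$, this event has probability at most $2\rho$ for each $j$. So the proportions of differing decisions in $\mathcal I_0$ and in $\mathcal I_1$ tend to zero in $L_1$.

By (C.1), $V_{ora}(t)=m_0t+o_p(m)$ and $R_{ora}(t)\ge mt-o_p(m)$. Part (a) follows.

The same two relations now hold for the adjusted statistics, and they hold uniformly in $t$ by monotonicity. Thus $\hat m_0\ge m_0-o_p(m)$. When $t^*$ exists,
$$V_{adj}(t^*)\le\hat m_0t^*+o_p(m)\le\tau R_{adj}(t^*)+o_p(m),$$
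while $R_{adj}(t^*)\ge mt_0-o_p(m)$. This gives (b). ∎

## Appendix D. Proof of Theorem 2

Put $\epsilon_m^2=1/(mL)$ and $T^2=2\log(3/\epsilon_m)$, so that $T^2\sim L$.

**Lemma D.1.** *Let $d\in\mathbb R$ and $\mathbb S=\{x\in\mathbb R:|x-d/2|\ge a+|d|/2\}$. Suppose that*
$$T\sqrt{a^2+a|d|}<\min\{\ell,T^2\}\qquad\text{or}\qquad T^2\,U\big((a+|d|)/T\big)<\ell. \tag{D.1}$$
*Then there are probability measures $G_0,G_1$ on $\mathbb S$ with the following property. If*
$$P_0=\pi_0\mathbf 1_{0}+(1-\pi_0)G_0,\qquad P_1=\pi_0\mathbf 1_{d}+(1-\pi_0)G_1,$$
*where $\mathbf 1_x$ is the point mass at $x$, then the densities $p_i=P_i*\phi$ satisfy $\int(\sqrt{p_0}-\sqrt{p_1})^2\le\epsilon_m^2$.*

*Proof.* Suppose not. Then for all finitely supported $G_0,G_1$ on $\mathbb S$,
$$\epsilon_m^2\le\int\frac{(p_0-p_1)^2}{p_0+p_1}=\max_{|K|\le1}\Big\{2\int K(p_0-p_1)-\int K^2(p_0+p_1)\Big\}.$$
The expression in braces is affine in $(G_0,G_1)$. It is concave and upper semicontinuous in $K$ on the weak-star compact unit ball of $L^\infty(\mathbb R)$. By the minimax theorem of Fan (1953), a single $K$ makes it at least $\epsilon_m^2$ for all $G_0,G_1$.

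Put $F=K*\phi$, $W=K^2*\phi$ and $\Theta=\pi_0\{F(0)-F(d)\}$. Taking point masses at $x,\tilde x\in\mathbb S$ gives
$$2\Theta+2(1-\pi_0)\{F(x)-F(\tilde x)\}-(1-\pi_0)\{W(x)+W(\tilde x)\}\ge\epsilon_m^2.$$
The choice $x=\tilde x$ shows that $\Theta\ge\epsilon_m^2/2$ and that $W\le2\Theta$ on $\mathbb S$. The general choice shows that the oscillation of $F$ on $\mathbb S$ is at most $2\Theta$. So for a suitable real $c_0$, the entire function $f=(F-c_0)/\Theta$ satisfies
$$|f|\le1\ \text{ on }\mathbb S,\qquad\max\{|f(0)|,|f(d)|\}\ge\frac1{2\pi_0}=e^\ell.$$

For $x\in\mathbb S$, $w\in\mathbb C$ and $\xi\sim N(0,1)$, the Cauchy–Schwarz inequality gives
$$|F(x+w)-F(x)|=\big|\mathbb E\{K(x+\xi)(e^{w\xi-w^2/2}-1)\}\big|\le\sqrt{W(x)}\,e^{|w|^2/2}.$$
Hence $|f(x+w)|\le(3/\epsilon_m)e^{|w|^2/2}=e^{(T^2+|w|^2)/2}$. It follows that
$$u(z)=T^{-2}\log|f(d/2+Tz)|$$
belongs to $\mathcal U_s$ with $s=(a+|d|/2)/T$. Moreover, $T^2u(z_0)\ge\ell$ at one of the points $z_0=\pm d/(2T)$.

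We have $h_s(z_0)=\sqrt{a^2+a|d|}/T$, so (A.2) contradicts the first condition in (D.1). The translate $u(z_0+\cdot)$ belongs to $\mathcal U_{(a+|d|)/T}$, which contradicts the second. ∎

**Choice of a shift.** We choose $b\in\mathbb R^q$ of fixed positive norm and put $d_j=g_j'b$. For each $j$ we then choose laws $P_{0j},P_{1j}$ as follows.

- If $d_j=0$ or $|d_j|\ge a$, take $P_{0j}=P_{1j}=\frac12(\mathbf 1_0+\mathbf 1_{d_j})$.
- Otherwise take the pair in Lemma D.1 with $d=d_j$.

Under hypothesis (b), let $b$ be a large fixed multiple of the vector in (G2). Then the lemma is never needed.

Under hypothesis (a), we may assume $a=(1-\epsilon)a^*$, because increasing $a$ shrinks the class. We check (D.1) in the three cases of (2).

1. Take any unit vector $b$. For $|d_j|<a$, we have $T\sqrt{a^2+a|d_j|}\le\sqrt2Ta<\ell<T^2$.
2. Here $a$ is bounded below, so a small fixed $b$ has $|d_j|\le\epsilon a$ for all $j$. The first condition in (D.1) holds because $(1-\epsilon)\sqrt{1+\epsilon}<1$.
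3. Take any unit vector $b$. The $d_j$ are bounded, so the second condition holds by the continuity and strict monotonicity of $U$.

**Two models.** In model 0, the $\mu_j$ are independent with laws $P_{0j}$. In model 1, the $\mu_j+d_j$ are independent with laws $P_{1j}$. In both models $P(\mu_j=0)\ge\pi_0$, and every non-zero $\mu_j$ has $|\mu_j|\ge a$. Thinning the null set independently defines $\mathcal N$, so both models lie in $\mathcal A(\pi_0,a)$.

In both models take $B=-(X'X)^{-1}X'\mathbb 1_n\alpha'$. With the unit vector $e=Q(X)\mathbb 1_n/c_n$, we then have
$$Y=e\vartheta'+(I-ee')(Z\Gamma+E).$$
The second term is independent of $(\alpha,\zeta,\eta)$ and has the same law in both models. For the first term,
$$\vartheta_j^{(0)}/\sigma_j=t_{ora,j}^{(0)}+g_j'\zeta^{(0)},\qquad\vartheta_j^{(1)}/\sigma_j=(t_{ora,j}^{(1)}+d_j)+g_j'(\zeta^{(1)}-b).$$

The vectors $(t_{ora,j}^{(0)})_j$ and $(t_{ora,j}^{(1)}+d_j)_j$ have product laws whose squared Hellinger distance is at most $m\epsilon_m^2\to0$. The vectors $\zeta^{(0)}$ and $\zeta^{(1)}-b$ can be coupled to agree with probability $2\Phi(-\|b\|/2)$. So the models can be coupled such that, with probability at least $2\Phi(-\|b\|/2)-o(1)$,
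$$Y^{(0)}=Y^{(1)},\qquad\zeta^{(1)}=\zeta^{(0)}+b,\qquad t_{ora,j}^{(1)}=t_{ora,j}^{(0)}-d_j\ \text{ for all }j. \tag{D.2}$$

On this event any estimator takes the same value in both models, while the two targets differ by $\Gamma'b$. By (C3), $\|\Gamma'b\|^2\ge4cm$ for some $c>0$. Hence, in one of the two models, the squared error is at least $cm$ with probability at least $\Phi(-\|b\|/2)-o(1)$.

Finally, let $\pi_0$ and $t$ be fixed, and put $\psi=\Phi^{-1}(1-t/2)$. By (C.2), at least $c_1m$ indices have $|d_j|\ge c_1\|b\|$. For each of them, the set $\{x:|x|\ge\psi\}\triangle\{x:|x-d_j|\ge\psi\}$ has standard normal measure bounded below. The $t_{ora,j}^{(0)}$ are independent, with densities at least $\pi_0\phi$. So on (D.2), outside an event of vanishing probability, the two oracle rejection sets differ in at least $2cm$ places for some $c>0$. Any rejection set computed from the common data differs from one of them in at least $cm$ places. ∎
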